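# How Many Reflections Is a Sign Gate Worth? Routing in Complex KDA

Claude

*Autonomous unpublished manuscript*

## Abstract

Complex Kimi Delta Attention (CKDA) multiplies one Householder update by a signed diagonal gate. In its known state-tracking constructions the gate serves as a second reflection, which puts CKDA level with DeltaProduct$_2$. We ask how many reflections a scalar-gated layer needs to replace the sign gate. If the gate depends on the input, no fixed number is enough. For every $k$ there is a finite group that one CKDA layer tracks and no DeltaProduct$_k$ layer tracks, at any width. A card-shuffling automaton that fits in one CKDA head of dimension $d=2^m$ needs exactly $d/2$ reflections without the gate. If the gate is fixed, doubling the number of reflections suffices, and the factor two is sharp. With keys that depend continuously on the input, tracking $SO(n)$ for even $n\ge12$ takes exactly $n$ reflections with a fixed sign gate and at least $2n-1$ with a scalar gate. All our constructions use the gate to move blocks of the state. The same mechanism tracks $S_5$ in one layer with two reflections instead of four.

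## 1 Introduction

Delta-rule linear RNNs mix state coordinates through low-rank corrections, and their cost grows with the rank. DeltaProduct$_k$ (Siems et al., 2025) applies $k$ generalized Householder factors per token, optionally with a scalar gate. CKDA (Siems et al., 2026) applies one factor and a channel-wise gate with entries in $[-1,1]$. Flipping one coordinate is a reflection, so CKDA can rotate a plane, and one layer tracks all finite subgroups of $SO(3)$. Its transitions have at most one non-real eigenvalue pair, which prevents it from tracking $S_5$ with finitely many states. Both statements also hold for DeltaProduct$_2$.

These results suggest that the sign gate is worth about one reflection. We determine its worth by asking: *if one layer tracks a system with a sign gate and $r$ Householder factors, how many factors does a scalar-gated layer need?* The second layer may use more dimensions, more heads and a many-to-one decoder, so factoring the original matrices gives only an upper bound. We obtain the following answers.

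- **An input-dependent gate is worth unboundedly many reflections, already at $r=1$.** On $d=2^m$ channels it can be worth $d/2$ (Theorem 3). The gap remains unbounded for group word problems in which every element is an input (Theorem 4).
- **Two reflections and a sign gate track $S_5$** in one head of dimension eight (Theorem 5).
- **A fixed gate is worth a factor of two.** It can be removed by doubling $r$ (Proposition 2), and a topological obstruction shows that $2r-1$ factors can be necessary (Theorem 6).

**Table 1: Householder factors per token needed in one layer.**

| Task | Sign gate | Scalar gate |
|---|---|---|
| Swap, flip and cut $d=2^m$ cards | $1$ | $d/2$ |
| $D_4\wr\mathbb Z_2^m$, all inputs | $1$ | between $m+1$ and $4m$ |
| $S_5$, all inputs† | $2$ | $4$ |
| $SO(n)$, continuous parameters, even $n\ge12$ | $n$ (fixed gate) | $2n-1$ or $2n$ |

† Both lower bounds in this row are due to Siems et al. (2026) and assume finitely many reachable states. The construction with two factors is new.

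## 2 Background & Related Work

**Linear RNNs.** A layer has finitely many independent heads with updates $\mathbf S\mapsto\mathbf A_x\mathbf S+\mathbf B_x$, where $x$ is the current token. We call it *Signed DeltaProduct$_r$* if

$$
\mathbf A_x=\prod_{j=1}^r(\mathbf I-\beta_j\mathbf u_j\mathbf u_j^\top)\,\operatorname{Diag}(\boldsymbol\alpha),\qquad \|\mathbf u_j\|=1,\quad\beta_j\in[0,2],\quad\boldsymbol\alpha\in[-1,1]^d,
$$

with all parameters depending on $x$. CKDA is the case $r=1$. Gated DeltaProduct$_r$ is the case $\boldsymbol\alpha=\alpha\mathbf 1$ with $\alpha\in[0,1]$. Our finite-group lower bounds cover the larger class of *scalar-plus-rank-$k$* layers. In these, each head has $\mathbf A_x=\alpha_x\mathbf I+\mathbf R_x$ with $\operatorname{rank}\mathbf R_x\le k$, and there is no norm constraint.

**State tracking.** Grazzi et al. (2025) track permutations with Householder products, and Shakerinava et al. (2026) characterize diagonal models. Howe (2026) relates the number of factors to reflection length in faithful representations. The closest work is Siems et al. (2026), whose four-dimensional $A_5$ tracker shows that many-to-one decoders can beat faithful representations. Their lower bound counts non-real eigenvalues, so it treats CKDA and DeltaProduct$_3$ alike.

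Shikder et al. (2026) and Rochau (2026) show that, for bounded states and continuous decoders, the tracked group is a quotient of a compact matrix group. Rochau also characterizes the block sizes and depths that suffice. We adopt their assumptions, but bound the rank of the update when the block size is unrestricted. Shikder et al. track $S_5$ by placing a sign layer beneath a quaternion layer. Theorem 5 performs such a cascade inside one layer.

**Classical tools.** The Walsh–Hadamard transform turns sign changes into bit flips, as in the Pauli identity $HZH=X$. Our coset coordinates are those of Krasner and Kaloujnine (1951). Pairing a matrix with its inverse is the device behind Whitehead's lemma in $K$-theory. Zhou et al. (2019) showed that topology constrains how networks can output rotations. Theorem 6 gives a constraint on how they can compose them.

## 3 Motivation: From Signs to Shuffles

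**The gate has a choice of basis.** Householder factors remain Householder factors under any orthogonal change of basis. The gates therefore only have to be diagonal in *some* common orthonormal basis. For example,

$$
\frac1{\sqrt2}\begin{pmatrix}\mathbf I&\mathbf I\\\mathbf I&-\mathbf I\end{pmatrix}
\begin{pmatrix}\mathbf I&0\\0&-\mathbf I\end{pmatrix}
\frac1{\sqrt2}\begin{pmatrix}\mathbf I&\mathbf I\\\mathbf I&-\mathbf I\end{pmatrix}
=\begin{pmatrix}0&\mathbf I\\\mathbf I&0\end{pmatrix}.\tag{1}
$$

So a sign gate can exchange the two halves of the state without using any delta-rule step.

**A deck of cards.** Take a deck of $d$ cards, with $d$ even. A move swaps two cards, flips one card over, or cuts the deck by exchanging its halves. Represent the moves by signed permutation matrices. Swaps and flips are reflections, and by (1) the cut is a sign gate with $\beta=0$. One CKDA head of dimension $d$ therefore tracks the deck.

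DeltaProduct can perform the cut as $d/2$ swaps. Every matrix here has real spectrum, so counting non-real eigenvalues does not tell us whether a cheaper encoding exists.

## 4 Routing with the Sign Gate

Let $E=\mathbb Z_2^m$, and assign each token $x$ a displacement $\epsilon(x)\in E$. The *address* after $t$ tokens is $a_t=\epsilon(x_1)+\dots+\epsilon(x_t)$. A transition cannot depend on $a_t$. The gate can, however, carry a block of the state to position $a_t$, where only keys supported at that position act on it.

**Lemma 1 (Routing).** *For each token $x$ and address $a$, let $\mathbf C_{x,a}=\boldsymbol\Pi_{x,a}\mathbf D_x\in O(b)$, where $\mathbf D_x$ is a sign diagonal and $\boldsymbol\Pi_{x,a}$ is a product of $r_{x,a}$ reflections. Suppose $\sum_a r_{x,a}\le r$ for every $x$. Then there is a Signed DeltaProduct$_r$ head of dimension $b|E|$ whose state determines $a_t$ and*

$$\mathbf C_{x_t,a_t}\cdots\mathbf C_{x_1,a_1}.$$

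*If the matrices $\mathbf C_{x,a}$ generate a finite group, the head has finitely many states.*

*Proof.* Let $\mathbf P_v\delta_a=\delta_{a+v}$ on $\mathbb R^E$. On $\mathbb R^E\otimes\mathbb R^b$ set

$$\mathbf A_x=\Big(\bigoplus_a\boldsymbol\Pi_{x,a}\Big)(\mathbf P_{\epsilon(x)}\otimes\mathbf D_x),\qquad\mathbf B_x=0,\qquad\mathbf S_0=\mathbf I.$$

The first factor is a product of at most $r$ reflections. The normalized characters $\chi:E\to\{\pm1\}$ form an orthonormal basis with $\mathbf P_v\chi=\chi(v)\chi$. In this basis the second factor is a sign diagonal for every $x$. By induction,

$$\mathbf S_t(\delta_0\otimes\mathbf v)=\delta_{a_t}\otimes\mathbf C_{x_t,a_t}\cdots\mathbf C_{x_1,a_1}\mathbf v.$$

Every state is a block permutation matrix whose nonzero blocks lie in the group generated by the $\mathbf C_{x,a}$. ∎

A gate that does not depend on the input cancels after two steps.

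**Proposition 2 (Doubling).** *Suppose the gate of a Signed DeltaProduct$_r$ head is a fixed sign diagonal $\mathbf D$. Then any two consecutive updates form a DeltaProduct$_{2r}$ update.*

*Proof.* Write $\mathbf A_x=\boldsymbol\Pi_x\mathbf D$. Then $\mathbf A_x\mathbf A_y=\boldsymbol\Pi_x(\mathbf D\boldsymbol\Pi_y\mathbf D)$. Conjugating a delta-rule step by $\mathbf D$, including its write, only replaces its key $\mathbf u$ by $\mathbf{Du}$. ∎

## 5 State-Tracking Expressivity

**Tracking.** Let $G$ be a finite group or $SO(n)$, and let the tokens form a generating subset of $G$. Unless stated otherwise, every element of $G$ is a token. A layer with a prescribed initial state *tracks* $G$ if:

- its reachable joint states form a bounded set; and
- a continuous decoder on the closure of that set returns $x_t\cdots x_1$ after every word.

The decoder may be many-to-one. *Finite reachability*, the setting of Siems et al. (2026), is the special case of finitely many states. All our finite-group constructions have this property, and our lower bounds do not assume it.

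**Input-dependent gates.** The obvious way to cut the deck turns out to be optimal.

**Theorem 3 (Cutting a deck).** *Let $d=2^m\ge4$. One CKDA head of dimension $d$ tracks a deck of $d$ cards under swaps, flips and cuts. Any scalar-plus-rank-$k$ layer that tracks it has $k\ge d/2$, and DeltaProduct$_{d/2}$ suffices.*

A $d$-dimensional CKDA transition with gate entries $\pm1$ differs from $\mathbf I$ or $-\mathbf I$ by rank at most $d/2+1$. The gap in Theorem 3 is thus within one of the largest possible.

The deck has few kinds of moves. When every group element is a token, each element must be carried out in a single CKDA step. The gap is still unbounded. Write $D_4$ for the dihedral group of order eight, and let

$$G_m=D_4\wr\mathbb Z_2^m=D_4^E\rtimes E.$$

**Theorem 4 (No fixed rank replaces the gate).**

1. *Suppose a finite group $G$ has a normal subgroup $N$ such that $G/N\cong\mathbb Z_2^m$ and the square of every element of $N$ is central in $N$. Then one CKDA layer tracks $G$. In particular, one CKDA layer tracks $G_m$.*
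2. *For $m\ge1$, any scalar-plus-rank-$k$ layer that tracks $G_m$ has $k\ge m+1$, and DeltaProduct$_{4m}$ suffices.*

*Proof sketch for Theorems 3 and 4.* In part 1, the product is determined by how often each token is read at each address, and by the parity of how often one such event precedes another. Routing lets a single reflection detect these events.

For the lower bounds, the hidden states contain a compact group that maps onto $G$. Taking powers and conjugates preserves the scalar-plus-rank-$k$ form. This lets us move lifts of the tokens into a subgroup that is abelian up to a finite 2-group. In each irreducible piece of dimension above one, some lift exchanges two halves of the piece, so the dimension is at most $2k$. This bounds the depth of nontrivial commutators. Appendices A and B give the details.

Theorem 4 and the $S_5$ obstruction together make CKDA and DeltaProduct$_k$ incomparable for every $k\ge4$, under finite reachability. A short convolution of fixed width $w$ does not close the gap. Padding each token with $w$ identity tokens turns such a layer into a scalar-plus-rank-$(w+1)k$ layer, so tracking $G_m$ requires $(w+1)k\ge m+1$.

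Routing also lowers the cost of the standard benchmark.

**Theorem 5 ($S_5$ with two reflections).** *One Signed DeltaProduct$_2$ head of dimension eight tracks $S_5$ with finitely many states.*

*Proof sketch.* Keep two copies of the four-dimensional $A_5$ tracker, and let odd tokens exchange them through the gate. The gate also supplies the coordinate reflection in both copies. Each copy then needs one Householder factor (Appendix A.2).

Under finite reachability, Siems et al. (2026, Thm. 4) exclude both CKDA and Gated DeltaProduct$_3$. Two factors are therefore optimal with a sign gate, while a scalar gate needs four.

**Fixed gates.** Insert an identity token before each input and apply Proposition 2. Any group tracked with fixed sign gates and $r$ factors is then tracked by DeltaProduct$_{2r}$.

To see that the factor two cannot be improved, we use real-valued inputs. Call a layer *continuous* if its unit keys, rates, gates and writes are continuous functions of the token.

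**Theorem 6 (Continuous rotations).** *Let $n\ge12$ be even.*

1. *A continuous Gated DeltaProduct$_k$ layer that tracks $SO(n)$ has $k\ge2n-1$, and $k=2n$ suffices.*
2. *With fixed sign gates, the least $r$ for which a continuous Signed DeltaProduct$_r$ layer tracks $SO(n)$ is $r=n$.*

*Proof sketch.* The exchange (1), followed by $n$ reflections whose keys are affine in $g$, equals $g\oplus g^{-1}$. Conversely, a layer of small rank must contain a copy of the input rotation, which has rank $n$ relative to the identity. A product of reflections with continuous keys is null-homotopic. The remaining coordinates must therefore cancel the homotopy class of the input, and this costs rank $n-1$ more (Appendix C).

Each individual rotation is a product of at most $n$ reflections. The additional $n-1$ factors are needed only to choose the keys continuously, and a fixed sign gate removes that need.

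## 6 Conclusion

A sign gate can move blocks of the state without increasing the rank of the delta-rule correction. When the gate is fixed, this saves up to a factor of two in rank, and that factor is sharp. When it depends on the input, no bounded number of reflections replaces it.

**Limitations.** The results concern one layer in exact arithmetic and do not address training. The construction in Theorem 4 uses many heads and a large lookup decoder. We have not determined the exact scalar-gated cost of $G_m$, or whether that of $SO(n)$ is $2n-1$ or $2n$.

**Future work.** We do not know how much a sign gate saves for $S_n$ when $n\ge6$. It would also be useful to test whether training finds the two-factor solution for $S_5$.

# Supplementary Material

- Appendix A gives the constructions for Theorems 4 and 5.
- Appendix B proves the lower bounds in Theorems 3 and 4.
- Appendix C proves Theorem 6.

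**Notation.** For a unit vector $\mathbf u$, put $\mathbf H_{\mathbf u}=\mathbf I-2\mathbf{uu}^\top$. We write $\mathbb 1[\cdot]$ for an indicator. The lower central series of a group $P$ is $\gamma_1(P)=P$, $\gamma_{i+1}(P)=[\gamma_i(P),P]$.

Let $P_j$ be the $j$-fold iterated wreath product of $\mathbb Z_2$. It is a Sylow 2-subgroup of $S_{2^j}$. For $j\ge1$ it has derived length $j$ and nilpotency class $2^{j-1}$ (Huppert, 1967, §III.15).

## A Finite-group constructions

### A.1 Two identities

Let $\epsilon:G\to E$ be a surjective homomorphism with kernel $N$. Choose a representative $\theta(a)\in G$ of each $a\in E$, with $\theta(0)=1$, and put

$$n_{x,a}=\theta(a)^{-1}\,x\,\theta(a+\epsilon(x))\in N.$$

Since $a_s+\epsilon(x_s)=a_{s-1}$, the product telescopes:

$$x_t\cdots x_1=\theta(a_t)\,n_{x_t,a_t}\cdots n_{x_1,a_1}.\tag{2}$$

The second identity is the sign absorption of Siems et al. (2026, App. E). Let $\mathbf D_s$ be sign diagonals and $\boldsymbol\Delta_s=\mathbf D_s\cdots\mathbf D_1$. For any matrices $\mathbf F_s$, induction gives

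$$(\mathbf F_t\mathbf D_t)\cdots(\mathbf F_1\mathbf D_1)=\boldsymbol\Delta_t\,(\boldsymbol\Delta_t\mathbf F_t\boldsymbol\Delta_t)\cdots(\boldsymbol\Delta_1\mathbf F_1\boldsymbol\Delta_1).\tag{3}$$

### A.2 Proof of Theorem 5

We use the following result of Siems et al. (2026, App. C.4.2). Let $\mathbf D=\operatorname{Diag}(-1,1,1,1)$. There are unit vectors $\mathbf u(h)\in\mathbb R^4$, for $h\in A_5$, such that the matrices $\mathbf H_{\mathbf u(h)}\mathbf D$ generate a finite group. That group has a homomorphism $\phi$ onto $A_5$ with $\phi(\mathbf H_{\mathbf u(h)}\mathbf D)=h$.

Let $\epsilon:S_5\to\mathbb Z_2$ be parity, and apply Lemma 1 with $\mathbf C_{x,a}=\mathbf H_{\mathbf u(n_{x,a})}\mathbf D$. There are two addresses, so the head has dimension eight and uses two reflections. Its state determines $a_t$ and, through $\phi$, the product $n_{x_t,a_t}\cdots n_{x_1,a_1}$. Equation (2) recovers the permutation. ∎

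### A.3 Proof of Theorem 4, part 1

*Step 1: Reduce to counting.* Call $(x_s,a_s)$ the *type* of time $s$. Let $c_\mu$ count the times of type $\mu$. For $\mu\ne\nu$, let $I_{\mu\nu}$ count the pairs $s<s'$ in which $s$ has type $\mu$ and $s'$ has type $\nu$.

The quotient $N/Z(N)$ has exponent at most two, so it is abelian. Commutators in $N$ are therefore central, and $[u,v]^2=[u^2,v]=1$. Order the types and sort the factors in (2):

$$x_t\cdots x_1=\theta(a_t)\prod_\mu n_\mu^{c_\mu}\prod_{\mu<\nu}[n_\mu,n_\nu]^{I_{\mu\nu}}.$$

It suffices to track $a_t$, each $c_\mu$ modulo $|N|$, and each $I_{\mu\nu}$ modulo two.

*Step 2: Track the counts.* Let $\mathbf R$ be the planar rotation through $2\pi/(2^m|N|)$. For each token $x$ and character $\chi$ of $E$, use a head whose transition on token $y$ is

$$\mathbf R^{\mathbb 1[y=x]}\operatorname{Diag}(1,\chi(\epsilon(y))).$$

Every matrix in $O(2)$ is a reflection or a reflection times $\operatorname{Diag}(1,-1)$, so this is a CKDA head. By (3), its state is

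$$\operatorname{Diag}(1,\chi(a_t))\,\mathbf R^{w_{x,\chi}},\qquad w_{x,\chi}=\sum_{s\le t}\mathbb 1[x_s=x]\,\chi(a_s).\tag{4}$$

These states determine $a_t$ and every $w_{x,\chi}$ modulo $2^m|N|$. Since $\sum_\chi\chi(a)w_{x,\chi}=2^mc_{(x,a)}$, they determine the counts modulo $|N|$.

*Step 3: Track the pairs.* Let $\mathbf H_\pm$ be the planar reflections with keys $(\cos\frac\pi8,\pm\sin\frac\pi8)$. The keys meet at angle $\pi/4$, so $\mathbf H_+\mathbf H_-=-\mathbf H_-\mathbf H_+$. Applying $\mathbf H_+$ at times of type $\mu$ and $\mathbf H_-$ at times of type $\nu$ produces

$$(-1)^{I_{\mu\nu}}\mathbf H_+^{c_\mu}\mathbf H_-^{c_\nu}.\tag{5}$$

The eight matrices $\pm\mathbf I,\pm\mathbf H_+,\pm\mathbf H_-,\pm\mathbf H_+\mathbf H_-$ are distinct, so (5) determines $I_{\mu\nu}$ modulo two. Write $\mu=(x,a)$ and $\nu=(y,b)$.

If $x\ne y$, apply Lemma 1 with $\mathbf C_{x,a}=\mathbf H_+$, $\mathbf C_{y,b}=\mathbf H_-$, and all other blocks equal to $\mathbf I$. Each token uses at most one reflection.

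If $x=y$, one reflection must serve both addresses. Put $v=a+b\ne0$, and choose a character with $\chi(v)=-1$. Apply Lemma 1 with address group $E/\langle v\rangle$ and gates $\mathbf D_z=\operatorname{Diag}(1,\chi(\epsilon(z)))$ for all tokens $z$. Use a single reflection, $\mathbf H_{\chi(a)}$, at token $x$ and address $\{a,b\}$, where $\mathbf H_{\pm1}$ means $\mathbf H_\pm$.

Conjugation by $\operatorname{Diag}(1,-1)$ exchanges $\mathbf H_+$ and $\mathbf H_-$. In (3), the reflection therefore becomes $\mathbf H_+$ when $a_s=a$ and $\mathbf H_-$ when $a_s=b$. The block product is (5) multiplied on the left by the known matrix $\operatorname{Diag}(1,\chi(a_t))$.

In each head, all planar blocks lie in a finite dihedral group, so the layer has finitely many states. Finally, $G_m$ satisfies the hypothesis with $N=D_4^E$. ∎

### A.4 DeltaProduct$_{4m}$ tracks $G_m$

The heads of Step 2 need at most two reflections. It remains to track $I_{\mu\nu}$ modulo two, for $\mu=(x,a)$ and $\nu=(y,b)$. Let $q\le2m$ be the least power of two exceeding $m$.

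Identify $E$ with $\{0,1\}^m$, and define the integer vector $\mathbf z_s=a+\mathbf 1+\sum_{s'\le s}\epsilon(x_{s'})$. Taking $m$ finite differences of the polynomial $\binom{\cdot}{m}$ gives

$$\mathbb 1[a_s=a]\equiv\prod_{i=1}^m z_{s,i}\equiv\sum_{J\subseteq\{1,\dots,m\}}\binom{\sum_{i\in J}z_{s,i}}{m}\pmod2.$$

By Lucas's theorem, the $J$th summand depends only on the counter $\sum_{i\in J}z_{s,i}$ modulo $q$.

Let $\pi_J(s)$ be a bit, initially zero, that flips whenever $x_s=x$ and the $J$th summand is odd. Then $\sum_J\pi_J(s)$ has the parity of the number of times of type $\mu$ up to $s$. Hence

$$I_{\mu\nu}\equiv\sum_J\sum_{s\text{ of type }\nu}\pi_J(s)
=\sum_J\frac12\Big(c_\nu-2^{-m}\sum_\chi\chi(b)\sum_s\mathbb 1[x_s=y]\,\chi(a_s)(-1)^{\pi_J(s)}\Big)\pmod2.$$

We already know $c_\nu$ modulo four, so we need only the innermost sums modulo $2^{m+2}$.

As in (4), each such sum is read from a product in a finite dihedral group. Its $s$th factor depends only on $x_s$ and the counter. Use the block construction of Lemma 1 with the $q$ counter values as addresses. The transitions lie in $O(2q)$ and generate a finite group. Each is a product of at most $2q\le4m$ reflections. ∎

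## B Lower bounds for finite groups

### B.1 Reduction to a compact group

The next lemma follows the idempotent argument of Siems et al. (2026, App. C.5), with compactness replacing finiteness as in Shikder et al. (2026) and Rochau (2026). We include the proof because we need the form of the reduced transitions.

**Lemma 7 (Compact cover).** *Suppose a layer tracks $G$. Then there are a compact Lie group $\Gamma$, a continuous surjective homomorphism $p:\Gamma\to G$, and a subspace $W_h$ in each head, such that $\Gamma$ acts linearly on each $W_h$ and faithfully on their direct sum. Each token $x$ has a lift $\hat x\in p^{-1}(x)$ with the following properties.*

1. *For every scalar $\alpha$, $\operatorname{rank}(\hat x|_{W_h}-\alpha\mathbf I)\le\operatorname{rank}(\mathbf A^{(h)}_x-\alpha\mathbf I)$.*
2. *If all transitions are non-expansive, then $\Gamma$ acts orthogonally and $\hat x|_{W_h}=\mathbf A^{(h)}_x|_{W_h}$.*

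*Proof.* Let $V_h$ be spanned by the columns of differences of reachable states in head $h$. All products of transitions preserve $V_h$. They are uniformly bounded on it because the reachable set is bounded.

Let $Y$ be the affine space obtained by adding to $\mathbf S_0$ arbitrary matrices with columns in the respective spaces $V_h$. The maps induced on $Y$ by words have compact closure $\mathcal M$, which is a monoid. With $f$ the decoder, $p(u)=f(u\mathbf S_0)$ is a continuous homomorphism on $\mathcal M$.

Choose an idempotent $z\in\mathcal M$ whose image has least dimension, and let $u\in\mathcal M$. The closure of the positive powers of $zuz$ is a compact semigroup, so it contains an idempotent $z'$. We have $z'=zz'z$, and minimality forces $z'Y=zY$. Thus $z'=z$.

It follows that $z$ is a limit of positive powers of $zuz$, so compactness supplies an inverse of $zuz$ in $z\mathcal Mz$. Hence $\Gamma=z\mathcal Mz$ is a compact group of affine maps of $zY$.

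Let $\mathbf Z_h$ be the linear part of $z$ on $V_h$, and put $W_h=\mathbf Z_hV_h$. An element of $\Gamma$ acting trivially on every $W_h$ is a translation with bounded powers, so it is the identity.

Let $T_x$ be the update for token $x$, and set $\hat x=zT_xz$. Since $p(z)$ is idempotent, $p(z)=1$ and $p(\hat x)=x$. On $W_h$ we have

$$\hat x-\alpha\mathbf I=\mathbf Z_h(\mathbf A_x^{(h)}-\alpha\mathbf I),$$

which proves part 1.

For part 2, every element of $\Gamma$ and its inverse are non-expansive, so they are isometries. The non-expansive idempotent $\mathbf Z_h$ is an orthogonal projection. For $\mathbf w\in W_h$, the equality $\|\mathbf Z_h\mathbf A_x^{(h)}\mathbf w\|=\|\mathbf w\|$ then forces $\mathbf A_x^{(h)}\mathbf w\in W_h$. ∎

### B.2 Low rank bounds commutator depth

**Proposition 8.** *Suppose a scalar-plus-rank-$k$ layer, with $k\ge1$, tracks a finite group $G$. Let $P\le G$ be a 2-group generated by $G$-conjugates of tokens. Then $\gamma_{k+1}(P)$ is abelian, and $P$ has derived length at most $2+\log_2k$.*

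*Proof.* Apply Lemma 7. Call an element of $\Gamma$ *light* if, on each $W_h$, it differs from a scalar by rank at most $k$. Lifts of tokens are light, and so are conjugates and positive powers of light elements. Each given generator of $P$ therefore has a light lift in $p^{-1}(P)$.

*Step 1: Move the lifts into an almost abelian subgroup.* The identity component $\Gamma^0$ lies in $\ker p$. Let $T$ be a maximal torus of $\Gamma^0$, and let $\Lambda$ be its normalizer in $p^{-1}(P)$. Then $\Lambda/T$ is finite.

Every element of a compact Lie group, connected or not, normalizes some maximal torus (Borel and Serre, 1953, Thm. 1). All maximal tori are conjugate under $\Gamma^0$. We may thus conjugate each lift into $\Lambda$ without changing its image in $P$.

Replace each lift by a positive power whose image in $\Lambda/T$ is the 2-part of its original image. Its image in the 2-group $P$ is unchanged.

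Let $Q/T$ be a Sylow 2-subgroup of $\Lambda/T$. Then $p(Q)=P$, so $\Lambda=Q(\Lambda\cap\ker p)$. By Sylow's theorem, each lift can be conjugated into $Q$ by an element of $\Lambda\cap\ker p$.

Let $Q_0\le Q$ be generated by the resulting light lifts. Then $p(Q_0)=P$, and $T_0=Q_0\cap T$ is an abelian normal subgroup of 2-power index.

*Step 2: Bound the irreducible pieces.* Since $\Gamma$ is compact, each $W_h\otimes\mathbb C$ is a direct sum of irreducible $Q_0$-modules. Let $U$ be one of them.

By Clifford theory, $Q_0$ permutes the joint eigenspaces of $T_0$ in $U$ transitively, and the stabilizer of an eigenspace acts irreducibly on it. Modulo scalars, that stabilizer acts as a finite 2-group. The determinant-one rescalings of its matrices therefore form a finite nilpotent group, whose irreducible representations are monomial.

Consequently $U$ is a direct sum of lines, permuted transitively by the 2-group $Q_0/T_0$. Write $\dim U=2^j$.

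Suppose $j\ge1$. The stabilizer of a line lies in a subgroup of index two. Hence $U=U_1\oplus U_2$, where each element of $Q_0$ preserves or exchanges the two summands. Some light generator $g$ exchanges them. For any scalar $\alpha$, the map $g-\alpha\mathbf I$ is then injective on $U_1$. Therefore

$$2^{j-1}=\dim U_1\le k.$$

*Step 3: Conclude.* The elements of $Q_0$ that preserve every chosen line in every piece form a normal subgroup. It is abelian, because the joint action is faithful. The quotient embeds in a product of groups $P_j$ with $2^{j-1}\le k$. It therefore has class at most $k$ and derived length at most $1+\log_2k$.

Both claims follow for $Q_0$, and hence for its quotient $P$. ∎

### B.3 Proof of Theorem 3

Section 3 gives both constructions. For the lower bound, the moves generate the signed permutation group $\mathbb Z_2\wr S_d$. Consider its subgroup $P=\mathbb Z_2\wr P_m\cong P_{m+1}$.

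Number the positions $0,\dots,d-1$. The group $P$ is generated by the flips and by $\sigma_0,\dots,\sigma_{m-1}$, where $\sigma_i$ exchanges the first two blocks of $2^i$ positions. It contains all swaps $(2j,\,2j+1)$.

Multiply $\sigma_i$ by those swaps that lie outside its support. The result is an involution with no fixed position, so it is conjugate to the cut. Thus $P$ is generated by conjugates of tokens.

Its derived length is $m+1$. Proposition 8 gives $m+1\le2+\log_2k$, that is, $k\ge d/2$. ∎

### B.4 The lower bound in Theorem 4

Let $h\in D_4$ be an involution. Let $h_0\in D_4^E$ equal $h$ at address zero and the identity elsewhere. In the abelian group $\langle h\rangle^E$, taking a commutator with $v\in E$ multiplies a function by its translate by $v$.

For a basis $v_1,\dots,v_m$ of $E$, the iterated commutator $[h_0,v_1,\dots,v_m]$ is therefore the constant function $h$. Since $D_4$ has two noncommuting involutions, $\gamma_{m+1}(G_m)$ is nonabelian. Proposition 8 with $P=G_m$ gives $k\ge m+1$. ∎

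## C Continuous rotations

### C.1 The construction

For $g\in SO(n)$, the keys $\mathbf u_i=(g\mathbf e_i,-\mathbf e_i)/\sqrt2\in\mathbb R^{2n}$ are orthonormal, and

$$
\mathbf H_{\mathbf u_1}\cdots\mathbf H_{\mathbf u_n}\begin{pmatrix}0&\mathbf I\\\mathbf I&0\end{pmatrix}
=\begin{pmatrix}0&g\\g^{-1}&0\end{pmatrix}\begin{pmatrix}0&\mathbf I\\\mathbf I&0\end{pmatrix}
=\begin{pmatrix}g&0\\0&g^{-1}\end{pmatrix}.
$$

By (1), this is a continuous Signed DeltaProduct$_n$ head with a fixed sign gate. Starting from $\mathbf I$ with no writes, its upper left block is the running product.

Proposition 2 preserves continuity, so DeltaProduct$_{2n}$ also suffices. The same proposition shows that the lower bound $k\ge2n-1$ implies $2r\ge2n-1$, and hence $r\ge n$. It remains to prove that lower bound.

### C.2 Rotations cannot be deformed to low rank

The following is a consequence of the classical cell structure of the orthogonal groups.

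**Lemma 9.** *Let $2\le n\le n'$. The inclusion of either component of $O(n)$ into $O(n')$ is not homotopic to a map into*

$$F=\{\mathbf Q:\operatorname{rank}(\mathbf Q-\mathbf I)\le n-2\}.$$

*Proof.* The group $O(n')$ has a CW structure with one cell for each sequence $n'\ge i_1>\dots>i_j\ge1$, including the empty sequence. The cell consists of the products $\mathbf H_{\mathbf u_1}\cdots\mathbf H_{\mathbf u_j}$ with $\mathbf u_s\in\mathbb R^{i_s}\setminus\mathbb R^{i_s-1}$. The cells with $i_1\le n$, together with the identity, form $O(n)$. All cellular boundaries vanish modulo two (Steenrod and Epstein, 1962, Ch. IV; Hatcher, 2002, §3.D). The cells thus form a basis of mod-2 homology.

The keys in such a product are linearly independent, so $\operatorname{rank}(\mathbf Q-\mathbf I)=j$ throughout the cell. Hence $F$ is the subcomplex of cells with $j\le n-2$.

The fundamental classes of the two components of $O(n)$ are the cells $(n,\dots,2)$ and $(n,\dots,1)$. Neither lies in the image of the homology of $F$. ∎

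### C.3 The lower bound in Theorem 6

Write $n=2l$ with $l\ge6$. Suppose a continuous Gated DeltaProduct$_k$ layer tracks $SO(n)$ with $k\le2n-2$. Apply Lemma 7, and put $K=\ker p$.

*Step 1: Locate the input rotation.* Choose an $\operatorname{Ad}(\Gamma)$-invariant complement $\mathfrak l$ to $\operatorname{Lie}(K)$ in $\operatorname{Lie}(\Gamma)$. It is an ideal that $p$ maps isomorphically onto $\mathfrak{so}(n)$. It integrates to a homomorphism $\iota:\operatorname{Spin}(n)\to\Gamma$ such that $p\iota$ is the covering map.

For $c\in K$ and $X\in\mathfrak l$, we have $\operatorname{Ad}(c)X-X\in\mathfrak l\cap\operatorname{Lie}(K)=0$. Thus $K$ commutes with the image of $\iota$.

Choose a head in which $\operatorname{Spin}(n)$ acts nontrivially, and write $\mathbf A_g$ for its transitions. Let $V\subseteq W_h$ be the orthogonal complement of the vectors fixed by $\operatorname{Spin}(n)$. It is nonzero and $\Gamma$-invariant. Each $\mathbf A_g$ is isometric on $V$, so the scalar gate is identically one and $\operatorname{rank}(\mathbf A_g-\mathbf I)\le k$.

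For a lift $\tilde g\in\operatorname{Spin}(n)$ of $g$, the matrix $\mathbf A_g$ acts on $V$ as $\iota(\tilde g)c$, for some $c\in K$. Call $g$ *generic* if the powers of $\tilde g$ are dense in a maximal torus. Generic elements are dense in $SO(n)$, and distinct weights take distinct values at their lifts.

Fix a generic $g$. Decompose $V\otimes\mathbb C$ into eigenspaces of $c$, and then into irreducible $\operatorname{Spin}(n)$-modules. A summand with $\nu$ distinct weights contributes at least $\nu-1$ to $\operatorname{rank}(\mathbf A_g-\mathbf I)$. The standard module has $\nu=n$.

Every other nontrivial irreducible module has a weight with $t\ge2$ nonzero coordinates. Indeed, either its highest weight has this property, or that weight is $(a,0,\dots,0)$ with $a\ge2$. In the latter case $(a-1,1,0,\dots,0)$ is also a weight.

The Weyl group consists of permutations and even sign changes. The orbit of this weight has at least $2^t\binom lt$ elements if $t<l$, and at least $2^{l-1}$ if $t=l$. For $l\ge6$, both numbers are at least $4l=2n$. Such a summand would force $k\ge2n-1$.

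Only standard summands therefore occur, and their number $s$ satisfies $s(n-1)\le k$. Since the standard module is of real type, in suitable orthonormal coordinates we have

$$V=\mathbb R^n\otimes\mathbb R^s,\qquad \mathbf A_g|_V=g\otimes c(g),\qquad s\in\{1,2\}.$$

The map $c:SO(n)\to O(s)$ is continuous because $\mathbf A_g$ is continuous in $g$.

*Step 2: Complete the factors to reflections.* Add one coordinate $\mathbf f_j$ for each factor, and define the continuous unit keys

$$\tilde{\mathbf u}_j=\sqrt{\beta_j/2}\,\mathbf u_j+\sqrt{1-\beta_j/2}\,\mathbf f_j.$$

Let $\tilde{\mathbf A}_g$ be the product of the corresponding reflections, in the original order. Each new coordinate is used only once, so the compression of $\tilde{\mathbf A}_g$ to the original space is $\mathbf A_g$. Since $\mathbf A_g$ preserves norms on $V$, the two matrices agree there. Hence

$$\tilde{\mathbf A}_g=(g\otimes c(g))\oplus\sigma(g)$$

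for a continuous orthogonal map $\sigma$, and

$$\operatorname{rank}(g\otimes c(g)-\mathbf I)+\operatorname{rank}(\sigma(g)-\mathbf I)\le k\le2n-2.\tag{6}$$

Include one further unused coordinate, and call the total dimension $n'$. Every key map then misses a point of the unit sphere, so it is null-homotopic. Therefore $g\mapsto\tilde{\mathbf A}_g$ is null-homotopic in $O(n')$.

*Step 3: Exclude two copies.* Suppose $s=2$. For generic $g$, the first rank in (6) is at least $2n-2$. So $\sigma(g)=\mathbf I$ on a dense set, and hence everywhere.

Pointwise multiplication of maps into $O(n')$ adds the induced maps on $\pi_3$, and $\pi_3(O(2))=0$. Thus $g\mapsto\tilde{\mathbf A}_g$ induces twice the inclusion map $\pi_3(SO(n))\to\pi_3(O(n'))$. For $n\ge5$, that inclusion is an isomorphism between infinite cyclic groups. This contradicts Step 2.

*Step 4: Exclude one copy.* Suppose $s=1$, so that $c$ is a constant sign. Since $n$ is even, $cg-\mathbf I$ is invertible for generic $g$. By (6) and continuity,

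$$\operatorname{rank}(\sigma(g)-\mathbf I)\le n-2\qquad\text{for every }g.$$

On the other hand,

$$\mathbf I_n\oplus\sigma(g)=\big((cg)^{-1}\oplus\mathbf I\big)\tilde{\mathbf A}_g.$$

By Step 2, the right side is homotopic to $(g^{-1}\oplus\mathbf I)\mathbf C$ for a constant $\mathbf C\in O(n')$. Moving $\mathbf C$ within its component, we may take it to be $\mathbf I$ or $\mathbf H_{\mathbf e_1}$.

The resulting map is a homeomorphism of $SO(n)$ onto a component of $O(n)$, and it is homotopic to a map into $F$. This contradicts Lemma 9. Hence $k\ge2n-1$. ∎
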